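# Federated PCA in Any Order: Memory Lower Bounds for Reordered Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one-pass federated PCA must pay to tolerate every arrival order. The data are $n\ge d$ independent samples from a spiked model in $\mathbb R^d$, with bounded factors of any fixed strength or sufficiently weak Gaussian factors. They are divided among at least $C\log d$ clients, each of which passes $S$ bits to the next. At fixed rank and in the order of sampling, squared error $\tilde O(d/n)$ is known to be attainable with $\tilde O(d)$ bits.

For fixed $\gamma>0$ and $S\ge d^{1+\gamma}$, we prove that reordering the same samples forces every randomised algorithm to squared error $\tilde\Omega\big(\frac dS\min\{1,\frac{d^2}{n}\}\big)$. If the law of the output must be even approximately the same in all orders, the error is $\Omega\big(\min\{1,\frac{d^3}{nS}\}\big)$ for every $S\ge d$.

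For fixed rank, polynomial $n$ and $d^{1+\gamma}\le S\le d^2$, the second bound is tight up to logarithms. So is the first, provided that $n\ge d^2$ or each client holds at least $S$ samples.

## 1 Introduction

A federated system controls neither which device holds a record nor when that device reports. Even when the pooled data are an ordinary random sample, they may reach the algorithm in a very unrepresentative order. This is harmless if the covariance matrix can be stored, but small devices cannot afford its $d^2$ entries.

Grammenos, Mendoza-Smith, Crowcroft and Mascolo [1] proposed a federated algorithm for rank-$r$ PCA that merges truncated singular value decompositions in $O(dr)$ memory. They base its tolerance of stragglers on *time independence*, the invariance of the result under permutations of the data.

Their argument [1, Lemma 10] concerns the exact SVD and does not survive truncation. For example, fix the rank at one and merge batches with Gram matrices $5e_1e_1^T$, $4e_2e_2^T$ and $4e_2e_2^T$. This order returns $e_1$, and the reverse order returns $e_2$. We ask how well *any* algorithm can do if it must be accurate in every order, or time independent.

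Earlier work treats other combinations of data and order. For independent samples in the order of sampling, Oja's method has squared error $\tilde O(d/n)$ with high probability, using nearly linear memory at fixed rank and eigengap [2, 3, 4]. Memory lower bounds in that order are known for sparse PCA [5]. For arbitrary datasets, Frequent Directions is an optimal covariance sketch [6]. Price and Xun [7] show that vanishing error at a constant spectral ratio needs $\Omega(d^2)$ space, and they also give lower bounds for mergeable summaries. Their results are the closest to ours, but their adversary designs the dataset, whereas ours may only permute a random sample of any prescribed size. Arbitrary data in random order are studied in [8], and linear sketches in [9].

Feldman et al. [10] convert streaming algorithms that are symmetric *for every random seed* into merging algorithms. Their conversion does not cover algorithms that are symmetric only in law, or merely accurate in every order. We know of no earlier result showing that reordering alone costs a polynomial factor in the risk of spiked PCA.

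**Summary of contributions:** We work in the model of Section 2, under the conditions on the factors stated in each theorem.

1. For $S\ge d^{1+\gamma}$ and at least $C\log d$ clients, the worst-order error stays above $\tilde\Omega(d/S)$ until $n$ reaches $d^2$. From then on it is $\tilde\Omega(d^3/(nS))$ (Theorem 1). The algorithm need not be symmetric, linear or efficient.
2. Approximate time independence forces error $\Omega(\min\{1,d^3/(nS)\})$ even in the order of sampling (Theorem 2). With nearly linear memory, small constant error then takes $\tilde\Omega(d^2)$ samples instead of $\tilde O(d)$.
3. Two standard merging rules match these bounds up to logarithms in the ranges given in Corollary 4.

Our proofs use an integration by parts familiar from the van Trees inequality [11] and from fingerprinting and score attacks [12, 13]. Lemma 5 is a variant of the bounds on the Fisher information of a short message in [14]. Hiding an index and adding masks that later cancel are standard devices in streaming lower bounds. The new ingredient is a way to realise these devices, at logarithmically many scales, purely by sorting an independent sample.

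## 2 Notation & Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. For a function $h$ on $\mathbb R$, $\|h\|_p$ is its $L^p$ norm under $N(0,1)$. The constants $c,C>0$ may depend on the factor law below and on the parameters $\gamma,\eta$. Throughout, $d$ is sufficiently large in terms of these, $n\ge d$, and $1\le r\le d/4$.

**Data model:** Let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and put $P=UU^T$. The columns of $Y\in\mathbb R^{d\times n}$ are independent copies of
$$y=x+U\xi,\qquad x\sim N(0,I_d).$$
The *factors* $\xi_1,\dots,\xi_r$ are independent of each other and of $x$. They have a fixed symmetric law of variance $\theta>0$, which is either bounded or Gaussian. Thus $\mathbb E\,yy^T=I+\theta P$.

Relative to $N(0,I_d)$, the density of $y$ is $\prod_{l\le r}L(\langle y,U_l\rangle)$, where
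$$L(g)=\mathbb E\,e^{\xi_1g-\xi_1^2/2}.$$
The function $L$ is smooth, even and log-convex. We set $\rho=L(0)/4\le1/4$, so that $L\ge4\rho$. For bounded factors, $\|L'\|_p<\infty$ for every finite $p$. For Gaussian factors, $L(g)\propto e^{\theta g^2/(2+2\theta)}$, so $\|L'\|_p<\infty$ when $\theta<1/(p-1)$.

**Streaming and federated model:** Let $n=Mb$, and split $Y=[Y^1|\cdots|Y^M]$ into blocks of $b$ columns. In an *$S$-bit protocol*, client $i$ sees $Y^i$, the previous message and a shared random seed $\omega$. It sends $S$ bits to client $i+1$. The last client outputs a rank-$r$ orthogonal projector $\hat P=\mathcal A(Y)$. Local computation and the length of the seed are unrestricted.

The case $b=1$ contains all one-pass algorithms with $S$ bits of memory. A merge tree of depth $q$ and fan-in $\ell$ with $S$-bit summaries, as in [1], becomes a $q\ell S$-bit protocol when traversed depth first. Privacy noise can be included in $\omega$, so the lower bounds cover private algorithms.

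**Risk:** Write $Y_\pi$ for $Y$ with its columns permuted by $\pi$. The risk and the *worst-order risk* are
$$R(\mathcal A)=\sup_U\mathbb E\|\mathcal A(Y)-P\|^2,\qquad R^*(\mathcal A)=\sup_U\mathbb E_Y\max_\pi\mathbb E_\omega\|\mathcal A(Y_\pi)-P\|^2 .$$
The permutation may depend on the data but not on the seed.

**Time independence:** A protocol is *$\eta$-time independent* if, for every $U$,
$$\mathbb E_Y\max_\pi\mathrm{TV}\big(\mathcal A(Y),\mathcal A(Y_\pi)\big)\le\eta .$$
The total variation distance is between laws over the seed. The identity $\mathcal A(Y)=\mathcal A(Y_\pi)$ sought in [1] implies this with $\eta=0$.

## 3 Federated PCA in Any Order

### 3.1 Accuracy in every order

**Theorem 1 (Worst-order risk).** *Fix $0<\gamma\le1/2$. Let the factors be bounded, or Gaussian with $\theta\le\gamma/8$. If $M\ge C\log d$ and $S\ge d^{1+\gamma}$, every $S$-bit protocol satisfies*
$$R^*(\mathcal A)\ \ge\ c\,\min\Big\{\frac{d}{S\log^6d},\ \frac{d^3}{nS}\Big\}.$$

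The proof hides one principal direction $v$ among $\Theta(d)$ candidates. We write the sampling law as a mixture of $O(\log d)$ phases and sort the sample by phase. Successive phases halve the list of candidates, while showing each surviving candidate only through noisier copies of it. The contributions of the false candidates cancel exactly in the mixture.

Precise information about $v$ therefore arrives while there are too many candidates to remember. By the time the list is short, only coarse information remains. Theorem 1 is proved in Appendix B.

### 3.2 Time independence

**Theorem 2 (Cost of time independence).** *Fix $0\le\eta<1$. Let the factors be bounded, or Gaussian with $\theta<1/3$. If $M\ge C$ and $S\ge d$, every $\eta$-time independent $S$-bit protocol satisfies*
$$R(\mathcal A)\ \ge\ c\,\min\Big\{1,\ \frac{d^3}{nS}\Big\}.$$

Here we mark a constant fraction of the sample so that the marked columns, taken alone, carry no information about $v$. In the order of sampling, any accurate output correlates with a statistic of these columns. When they arrive first, a short message cannot preserve that correlation. Theorem 2 is proved in Appendix C.

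### 3.3 Merging

For a symmetric matrix $B$, let $\mathrm{Shrink}_k(B)$ move each eigenvalue towards zero by $\sigma_{k+1}(B)$, stopping at zero. The result has rank at most $k$.

Algorithm 1 applies the shrinkage of Frequent Directions [6], in the form used for general matrices in [15], to centred Gram matrices. Algorithm 2 is the Gaussian range finder of [16]. Both run on any merge tree.

> **Algorithm 1: Centred shrinkage**
>
> 1. Client $i$ computes $\mathrm{Shrink}_k\big(Y^i(Y^i)^T-bI\big)$.
> 2. Summaries $B$ and $B'$ are merged into $\mathrm{Shrink}_k(B+B')$.
> 3. Output the projector onto the top $r$ eigenvectors of the final summary.

> **Algorithm 2: Additive sketch**
>
> 1. The seed specifies a standard Gaussian matrix $\Omega\in\mathbb R^{d\times k}$.
> 2. Each column $y$ contributes $yy^T\Omega$, and summaries are merged by addition.
> 3. Output the projector onto the top $r$ left singular vectors of $\frac1nYY^T\Omega-\Omega$.

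**Theorem 3 (Upper bounds).** *Let $r^2+4\le k<d$. Both algorithms can be implemented with $S=O(dk\log n)$. Algorithm 1 satisfies*
$$R^*\le C\Big(\frac db+\frac{\log(eM)}k\Big).$$
*Algorithm 2 is $0$-time independent and satisfies $R^*\le Cd^2/(nk)$ for every $b\ge1$.*

Theorem 3 is proved in Appendix D.

## 4 Evaluation of the Bounds

Taking $k=\lfloor S/(Cd\log n)\rfloor$ in Theorem 3 gives the following.

**Corollary 4.** *Assume the hypotheses of Theorem 1. Let $r$ be fixed, $S\le d^2$, and $n$ at most a fixed power of $d$. Up to powers of $\log d$:*

- *the optimal worst-order risk is $\frac dS\min\{1,\frac{d^2}n\}$, provided that $b\ge S$ or $n\ge d^2$;*
- *for each fixed $\eta<1$ and every $b$, the optimal risk of an $\eta$-time independent protocol is $\min\{1,\frac{d^3}{nS}\}$.*

The table compares the three requirements when $b\ge S$, omitting logarithms.

| Requirement | Squared error | At $S=d^{1.1}$, $n=d^{1.5}$ |
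|---|---|---|
| Accurate in the order of sampling (known) | $d/n$ | $d^{-0.5}$ |
| Accurate in every order | $\frac dS\min\{1,d^2/n\}$ | $d^{-0.1}$ |
| Time independent | $\min\{1,d^3/(nS)\}$ | $1$ |

For $n\ge d^2$ the last two rates coincide. Either requirement then costs as much as discarding all but a fraction $S/d^2$ of the sample.

## 5 Discussion & Conclusions

For the memory budget of [1], take fixed $r$ and $S=\tilde O(d)$. By Theorem 2, no repair of the merge rule can give time independence and small error from $d^{2-\Omega(1)}$ samples. For bounded factors, Theorem 1 applies with every $\gamma$, since a protocol may leave bits unused. The worst-order risk is then at least $d^{-o(1)}$ for all $n\le d^2$, however large the fixed eigengap is.

Several cases remain open. We do not match Theorem 1 when both $b<S$ and $n<d^2$. The lower bounds do not cover Gaussian factors of large variance, for which the required moments of $L'$ are infinite. We have not optimised the logarithmic factors.

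## 6 Broader Impact

Tests on shuffled data can greatly understate the error of a small-memory system whose arrival times depend on the data. Our bounds show how much memory a guarantee against every order requires. The orders in our proofs are adversarial, and we make no claim that they are typical in practice.

# Supplementary Material

Appendix A collects three tools. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Tools

Call a random matrix $X$ *$\sigma$-concentrated* if $\mathbb EX=0$ and
$$\Pr\big(|\Phi(X)-\mathbb E\Phi(X)|>x\big)\le2e^{-x^2/(2\sigma^2)}$$
for all $x>0$ and every $\Phi$ that is 1-Lipschitz in the Frobenius norm. We use two standard examples.

- **(G)** If $Z$ has independent standard Gaussian columns in a fixed subspace and $\Psi$ is a fixed matrix, then $Z\Psi$ is $\|\Psi\|$-concentrated. This is Gaussian concentration.
- **(H)** A uniformly random orthonormal family of fewer than $N$ vectors in an $N$-dimensional space is $C/\sqrt N$-concentrated. This follows from concentration on $SO(N)$ [17, Chapter 5].

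**Lemma 5 (A short message and a hidden index).** *Let $X$ be $\sigma$-concentrated, with columns $X_j$ indexed by a set $\mathcal K$ of size at most $S$. Let $\mu\in\{0,1\}^S$ be random. Suppose that $(J,\zeta)$ is independent of $(X,\mu)$ and that $J$ is uniform on $\mathcal K$. Then every vector-valued function $w=w(\mu,J,\zeta)$ with $\|w\|\le1$ satisfies*
$$\mathbb E\langle w,X_J\rangle^2\le C\sigma^2S/|\mathcal K| .$$

*Proof.* For each fixed $a\in\{0,1\}^S$, put
$$\Phi_a(X)=\big(\mathbb E_{J,\zeta}\langle w(a,J,\zeta),X_J\rangle^2\big)^{1/2}.$$
This is a seminorm bounded by $\|X\|_F/\sqrt{|\mathcal K|}$, so it is $|\mathcal K|^{-1/2}$-Lipschitz. Concentration of linear functionals gives $\mathbb E\Phi_a^2\le4\sigma^2$. By independence, and a union bound over the $2^S$ values of $a$,
$$\mathbb E\langle w,X_J\rangle^2=\mathbb E\,\Phi_\mu(X)^2\le8\sigma^2+2\,\mathbb E\max_a(\Phi_a-\mathbb E\Phi_a)^2\le C\sigma^2S/|\mathcal K|.\qquad\square$$

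**Lemma 6 (Norm of the score matrix).** *Suppose that $\|L'\|_4<\infty$ and $K\le n$. Let $A$ have at most $n$ i.i.d. rows $(L'(g_1),\dots,L'(g_K))$, where $(g_1,\dots,g_K)$ has density at most $2$ relative to $N(0,I_K)$. Then $\mathbb E\|A\|^2\le Cn$.*

*Proof.* First let $A'$ have $4n$ such rows, generated from $N(0,I_K)$ itself. Its entries are independent, and symmetric because $L'$ is odd. Latała's theorem [18] gives
$$\mathbb E\|A'\|\le C\Big[\max_i\Big(\sum_j\mathbb E A_{ij}'^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E A_{ij}'^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E A_{ij}'^4\Big)^{1/4}\Big]\le C\sqrt n .$$
The Hoffmann-Jørgensen inequality [19, Chapter 6] gives
$$\mathbb E\|A'\|^2\le C(\mathbb E\|A'\|)^2+C\,\mathbb E\max_{i,j}A_{ij}'^2.$$
The last expectation is at most $(4nK)^{1/2}\|L'\|_4^2$. Hence $\mathbb E\|A'\|^2\le Cn$.

Now write $N(0,I_K)$ as an equal mixture of the given law and another law. With probability at least $1/2$, at least $n$ rows of $A'$ come from the first component. Deleting rows cannot increase the norm, so $\mathbb E\|A\|^2\le2\,\mathbb E\|A'\|^2$. $\square$

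The last tool consists of integration by parts and the integrated Bochner formula [20].

**Lemma 7.** *Let a point of the $m$-dimensional unit sphere have density proportional to $e^\ell$, with $\ell$ smooth. For smooth $\varphi$, put $\mathcal L\varphi=\Delta\varphi+\langle\nabla\ell,\nabla\varphi\rangle$, where all derivatives are spherical. Then $\mathbb E\,\mathcal L\varphi=0$ and*
$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\big[\|\nabla^2\varphi\|_F^2+(m-1)\|\nabla\varphi\|^2-\nabla^2\ell(\nabla\varphi,\nabla\varphi)\big].$$

## B Worst-Order Error Analysis

We prove Theorem 1. Put $p=8/\gamma\ge16$. The hypothesis on the factors gives $\|L'\|_p<\infty$.

### B.1 Candidates and their noisy copies

Let $K_1$ be the power of two in $(d/24,d/12]$, and let $K_t=2^{1-t}K_1$. Let $T$ be the last index with $K_T\ge d^\gamma$. Then $3\le T\le\log_2d$ and $K_T<2d^\gamma$.

Choose $J$ uniformly from $\{0,\dots,K_1-1\}$. Let $\mathcal K_t$ be the dyadic interval of length $K_t$ that contains $J$.

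Independently of $J$, choose a uniformly random orthonormal family, called the *frame*. It consists of

- the $r-1$ columns of a matrix $W$;
- candidates $u_0,\dots,u_{K_1-1}$;
- for each level $1\le t\le T$, vectors $f^t_0,\dots,f^t_{K_t-1}$, whose subscripts are read modulo $K_t$.

Let $V$ be the span of the frame, and let $\Pi$ project onto $V^\perp$. The frame has at most $r+3K_1\le d/2$ vectors, so $m=\dim V^\perp\ge d/2$. The true parameter is $U=[W,v]$, where $v=u_J$.

For $j\in\mathcal K_t$, define the noisy copy
$$u^t_j=\cos\alpha_t\,u_j+\sin\alpha_t\,f^t_j,\qquad\alpha_t=\frac1{\sqrt{K_t}\,\log^2d},$$
and put
$$H^t(y)=\sum_{j\in\mathcal K_t}\big[L(\langle y,u_j\rangle)-L(\langle y,u^t_j\rangle)\big].$$

Let $Q_0$ be the data law with only the spikes $W$. Under $Q_0$, the component of $y$ orthogonal to $W$ is standard Gaussian. The true data law has density $L(\langle y,v\rangle)$ relative to $Q_0$.

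**Lemma 8.** *Fix the frame and $J$. Under $Q_0$, each $H^t$ has a symmetric law, and $Q_0\big(|H^t|>\rho/(8T)\big)\le2d^{-3}$.*

*Proof.* The summands $h_j$ of $H^t$ depend on mutually orthogonal planes, so they are independent. Each is symmetric because the pair $(\langle y,u_j\rangle,\langle y,u_j^t\rangle)$ is exchangeable.

Put $g(a)=\langle y,\cos a\,u_j+\sin a\,f^t_j\rangle$. For each $a$, the variables $g(a)$ and $g'(a)$ are independent standard Gaussians. Since $h_j=-\int_0^{\alpha_t}L'(g(a))g'(a)\,da$, we have $(\mathbb E|h_j|^p)^{1/p}\le C\alpha_t$.

By Markov's inequality, the probability that some $|h_j|$ exceeds $\log^{-3}d$ is at most
$$CK_t^{1-p/2}\log^pd\le Cd^{\gamma-4}\log^pd\le d^{-3}.$$
The summands truncated at this level are centred and have total variance at most $C\log^{-4}d$. By Bernstein's inequality, their sum exceeds $\rho/(8T)\ge c/\log d$ in absolute value with probability at most $2e^{-c\log^2d}\le d^{-3}$. $\square$

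### B.2 The order

Choose a smooth odd function $\chi$ with $0\le\chi'\le1$ and $|\chi|\le\rho/(4T)$, such that $\chi(x)=x$ for $|x|\le\rho/(8T)$. Define
$$q^0=0,\qquad q^t=\rho\Big(1+\frac tT\Big)+\chi(H^t)\quad(1\le t\le T),\qquad q^{T+1}(y)=L(\langle y,v\rangle),$$
and let $p^t=q^t-q^{t-1}$ for $1\le t\le T+1$. Then
$$p^1\ge\rho,\qquad p^t\ge\frac\rho{2T},\qquad\sum_{t=1}^{T+1}p^t(y)=L(\langle y,v\rangle).$$

Give each column $y$ of the sample, independently, the label $t$ with probability $p^t(y)/L(\langle y,v\rangle)$. Sort the columns by label, breaking ties by position. Call the columns with label $t$ *phase $t$*. This permutation does not use the seed, so the expected squared error on the sorted sample is at most $R^*(\mathcal A)$.

By Lemma 8, $\chi(H^t)$ has mean zero under $Q_0$. The label probabilities $\beta_t=\int p^t\,dQ_0$ are therefore
$$\beta_1=\rho(1+1/T),\qquad\beta_t=\rho/T\quad(2\le t\le T),\qquad\beta_{T+1}=1-2\rho .$$
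These are constants, so the label sequence is independent of the frame, $J$ and the seed.

Since $M\ge C\log d$, each phase has expected size at least $\rho n/T\ge2b$. By the Chernoff bound, all phases have at least $b$ columns with probability at least $1-(T+1)e^{-\rho n/(8T)}\ge1/2$. We may thus fix a label sequence in which every phase has at least $b$ columns and for which
$$E^2:=\mathbb E\|\hat P-P\|^2\le2R^*(\mathcal A).$$

All expectations below are conditional on these labels. The frame and $J$ keep their original laws. Given them, the columns are independent, and those in phase $t$ have law $\beta_t^{-1}p^tQ_0$. We record three consequences.

- **(a)** The components $z_i=\Pi y_i$ are standard Gaussian in $V^\perp$ and independent of the components in $V$.
- **(b)** For $t\le T$, the laws of phases $1,\dots,t$ depend on $J$ only through $\mathcal K_t$. The level-$t$ frame vectors enter only the laws of phases $t$ and $t+1$.
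- **(c)** For $2\le t\le T$, some message $\mu_t$ is sent after all of phase $t-1$ has been read and before any of phase $t+1$ is read. This holds because phase $t$ has at least $b$ columns. The output is a function of $\mu_t$, the seed and the subsequent columns, which we denote by $\zeta_t$.

### B.3 An identity for the error

We move $v$ while keeping all of its noisy copies fixed. Put
$$\lambda=\Big(1+\sum_{t=1}^T\cot^2\alpha_t\Big)^{-1/2},\qquad\nu=\lambda\Big(v-\sum_{t=1}^T\cot\alpha_t\,f^t_J\Big),\qquad\bar v=v-\lambda\nu .$$
Then $\lambda\le1/2$, and $\nu$ is a unit vector orthogonal to every $u^t_J$. The vector $\bar v$ is the projection of $v$ onto the span of $u^1_J,\dots,u^T_J$. It is a linear combination of these vectors with deterministic coefficients.

Orthonormalising $u^1_J,\dots,u^T_J$ and appending $\nu$ amounts to a fixed orthogonal change of basis in $(u_J,f^1_J,\dots,f^T_J)$. This preserves the law of the frame. Condition on $J$, on $u^1_J,\dots,u^T_J$, and on the frame vectors other than $u_J,f^1_J,\dots,f^T_J$. Then $\nu$ is uniform on the unit sphere of the fixed space $V^\perp\oplus\mathbb R\nu$. This sphere has dimension $m$, and its tangent space at $\nu$ is $V^\perp$.

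Condition also on the data and the seed, which fixes $\hat P$. The density of $\nu$ becomes proportional to $e^\ell$, where $\ell=\sum_i\log p^{t(i)}(y_i)$ and $t(i)$ is the phase of column $i$. It depends on $\nu$ only through $v=\bar v+\lambda\nu$.

Put $\kappa_0=0$, $\kappa_{T+1}=1$, and $\kappa_t=\chi'(H^t)$ for $1\le t\le T$. Differentiation gives
$$\nabla\ell=\lambda s,\qquad s=\sum_i\psi_iz_i,\qquad\psi_i=\frac{\kappa_{t(i)}(y_i)-\kappa_{t(i)-1}(y_i)}{p^{t(i)}(y_i)}\,L'(\langle y_i,v\rangle).\tag{1}$$

Apply Lemma 7 to $\varphi(\nu)=\langle\hat P\bar v,\nu\rangle$. Here $\Delta\varphi=-m\varphi$ and $\nabla\varphi=F:=\Pi\hat P\bar v$. After removing the conditioning,
$$\lambda^{-1}\,\mathbb E\langle\hat P\bar v,\nu\rangle=m^{-1}\,\mathbb E\langle F,s\rangle .\tag{2}$$

Let $e=(\hat P-P)v$. Both $\|e\|$ and $\|F\|$ are at most $\|\hat P-P\|$, the latter because $\Pi P=0$. The definitions give
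$$\lambda^{-1}\langle\hat P\bar v,\nu\rangle=1+\langle e,v\rangle-\langle\hat P\nu,\nu\rangle-\sum_{t=1}^T\cot\alpha_t\,\langle e,f^t_J\rangle .$$
Moreover, $\langle\hat P\nu,\nu\rangle\le\lambda^2+\|\hat P-P\|$. Substituting in (2),
$$\frac34-2E\ \le\ \sum_{t=1}^T\frac{\mathbb E|\langle e,f^t_J\rangle|}{\alpha_t}+\frac2d\,\mathbb E|\langle F,s\rangle| .\tag{3}$$

### B.4 Correlation with the noisy copies

We claim that, for every $t\le T$,
$$\mathbb E|\langle e,f^t_J\rangle|\le CE\sqrt{\frac S{dK_t}} .\tag{4}$$

If $t\ge T-1$, then $K_t<4d^\gamma\le4S/d$, and the trivial bound $E$ suffices.

Let $t\le T-2$. Condition on the seed, on $\mathcal K_{t+2}$, and on all frame vectors outside level $t$. By (H), the matrix $X=(f^t_j)_{j\in\mathcal K_{t+2}}$ is $C/\sqrt d$-concentrated. By (b), the pair $(X,\mu_{t+2})$ is independent of $(J,\zeta_{t+2})$, and $J$ is uniform on $\mathcal K_{t+2}$. By (c), $e$ is a function of $(\mu_{t+2},J,\zeta_{t+2})$.

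Apply Lemma 5 with $w=e/\|e\|$, taking $w=0$ if $e=0$. Since $K_{t+2}=K_t/4$, it gives $\mathbb E\langle w,f_J^t\rangle^2\le CS/(dK_t)$. Cauchy–Schwarz now gives (4).

The first sum in (3) is therefore at most
$$CE\,T\log^2d\,\sqrt{S/d}\ \le\ CE\log^3d\,\sqrt{S/d}.\tag{5}$$

### B.5 Correlation with the sample noise

Write $s=s'+s''$, where $s'$ collects the terms of (1) from phase 1.

For a column in a later phase, $\psi_i$ vanishes unless $|H^t(y_i)|>\rho/(8T)$ for some $t$. By Lemma 8, this event has $Q_0$-probability at most $2Td^{-3}$. Using $\beta_t\ge\rho/T$, $p^t\ge\rho/(2T)$ and Cauchy–Schwarz,
$$\mathbb E\psi_i^2\le\frac{2T^2}{\rho^2}\,\|L'\|_4^2\,(2Td^{-3})^{1/2}\le\frac1d .$$
By (a), $\mathbb E\|s''\|^2\le n$. Hence $\mathbb E|\langle F,s''\rangle|\le E\sqrt n$.

For phase 1, condition on the seed, the frame, $\mathcal K_2$, and the $V$-components of the phase-1 columns. This fixes the matrix
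$$\Psi_{ij}=\frac{\kappa_1(y_i)}{p^1(y_i)}\,L'(\langle y_i,u_j\rangle)\qquad(i\text{ in phase }1,\ j\in\mathcal K_2).$$
Put $X_j=\sum_i\Psi_{ij}z_i$, so that $s'=X_J$. By (a) and (G), $X$ is $\|\Psi\|$-concentrated. By (b) and (c), Lemma 5 applies with $\mu_2$, $\zeta_2$ and $w=F/\|F\|$.

We have $|\kappa_1/p^1|\le1/\rho$, and the phase-1 law has density $p^1/\beta_1\le2$ relative to $Q_0$. Lemma 6 therefore gives $\mathbb E\|\Psi\|^2\le Cn$. Since $K_2\ge d/48$, we obtain $\mathbb E\langle w,s'\rangle^2\le CnS/d$. Combining the two parts,
$$\mathbb E|\langle F,s\rangle|\le CE\sqrt{nS/d}.\tag{6}$$

Substituting (5) and (6) into (3) gives
$$\frac34\le CE\left(\log^3d\,\sqrt{\frac Sd}+\sqrt{\frac{nS}{d^3}}\right).$$
Since $E^2\le2R^*(\mathcal A)$, Theorem 1 follows. $\square$

## C Time Order Independence

We prove Theorem 2. The hypothesis on the factors gives $\|L'\|_4<\infty$. Put $\beta=(1-\eta)/7$. Suppose that
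$$R(\mathcal A)\le R_0:=c_0\min\{1,d^3/(nS)\},$$
where $c_0$ will be chosen small. The constants $C$ below do not depend on $c_0$. Since $S\ge d$, we have $R_0(n+d^2)\le2c_0d^2$.

Let $K=\lfloor d/4\rfloor$. Choose a uniformly random orthonormal frame consisting of $W\in\mathbb R^{d\times(r-1)}$ and $u_1,\dots,u_K$. Choose an independent uniform index $J$, and put $v=u_J$ and $U=[W,v]$. Define $V$, $\Pi$ and $m\ge d/2$ from this frame as before. Write $g_i=\langle y_i,v\rangle$ and $z_i=\Pi y_i$.

Independently give column $i$ each of the labels 1 and 2 with probability $\rho/L(g_i)$, and otherwise the label 3. For an output $\hat P$, put
$$F=\Pi\hat Pv,\qquad s=\rho^{-1}\sum_{i\text{ has label }1}L'(g_i)z_i,$$
and consider the event
$$\mathcal E=\big\{\|F\|^2\le R_0/\beta,\ \ \langle F,s\rangle\ge d/10\big\}.$$
We compare its probability in the original order and in the order sorted by label. By time independence, these probabilities differ by at most $\eta$.

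### C.1 The original order

Condition on $J$, the frame vectors other than $v$, the data and the seed, but not on the labels. Then $v$ lies on an $m$-dimensional sphere and has density proportional to $e^\ell$, where $\ell=\sum_i\log L(g_i)$.

Take $\varphi(v)=\frac12v^T\hat Pv$. Its spherical derivatives are
$$\nabla\varphi=F,\qquad\nabla^2\varphi=\Pi\hat P\Pi-(v^T\hat Pv)\Pi .$$
Hence $\|\nabla^2\varphi\|_F^2\le d$ and $\Delta\varphi\le r-m\,v^T\hat Pv$. Also $\|F\|\le\|\hat P-P\|\le1$.

Let $G=\sum_ig_iL'(g_i)/L(g_i)$. Since $\log L$ is convex,
$$-\nabla^2\ell(F,F)=G\|F\|^2-\sum_i(\log L)''(g_i)\langle y_i,F\rangle^2\le G\|F\|^2 .$$
Unconditionally, the $g_i$ are i.i.d. with density $L$ relative to $N(0,1)$. So $G$ has mean and variance at most $Cn$. Using $(x-n)_+\le x^2/(4n)$,
$$\mathbb E\,G\|F\|^2\le(\mathbb EG+n)R_0+\mathbb E(G-\mathbb EG-n)_+\le CnR_0+C.$$
Lemma 7 now gives
$$\mathbb E\big(\Delta\varphi+\langle F,\nabla\ell\rangle\big)^2\le C(d+nR_0)\le C(d+c_0d^2).\tag{7}$$

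Next condition on everything except the labels. In the original order this fixes $F$. The variable $\langle F,s\rangle$ has conditional mean $\langle F,\nabla\ell\rangle$. Its conditional variance is at most $\rho^{-1}\|F\|^2\,\Xi$, where
$$\Xi=\Big\|\sum_ia_iz_iz_i^T\Big\|,\qquad a_i=\frac{L'(g_i)^2}{L(g_i)} .$$
We have $\mathbb Ea_i^2\le\|L'\|_4^4/(4\rho)$. Given the frame, the $z_i$ are standard Gaussian in $V^\perp$ and independent of the $a_i$. Therefore
$$\mathbb E\,\Xi\le\sum_i\mathbb Ea_i+\mathbb E\Big\|\sum_ia_i(z_iz_i^T-\Pi)\Big\|_F\le C(n+d\sqrt n)\le C(n+d^2).$$

By Markov's inequality, with probability at least $1-2\beta$ we have both
$$\|\hat P-P\|^2\le R_0/\beta\qquad\text{and}\qquad\Xi\le C(n+d^2)/\beta .$$
On this event, the conditional variance is at most $Cc_0d^2/\beta^2$. For small $c_0$ we also have $v^T\hat Pv\ge0.9$, and so $\Delta\varphi\le-d/5$.

Apply Chebyshev's inequality to (7) and to the conditional variance. For small $c_0$ and large $d$, outside a further event of probability $2\beta$,
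$$|\Delta\varphi+\langle F,\nabla\ell\rangle|\le d/20\qquad\text{and}\qquad|\langle F,s-\nabla\ell\rangle|\le d/20 .$$
These bounds imply $\langle F,s\rangle\ge d/10$. Thus $\Pr(\mathcal E)\ge1-4\beta$.

### C.2 The sorted order

Labels 1 and 2 each have probability $\rho$, whatever the frame and $J$ are. Given the labels, the columns in these two phases have the law $Q_0$ with only the spikes $W$. This law does not depend on $J$.

If $M\ge2/\rho$, phase 2 has at least $b$ columns except with probability $e^{-\rho n/8}\le\beta$. In that case some message $\mu$ is sent after phase 1 ends and before phase 3 begins. Let $\zeta$ denote the subsequent columns.

Condition on such labels, the seed, the frame, and the $V$-components of the phase-1 columns. Put $\Psi_{ij}=\rho^{-1}L'(\langle y_i,u_j\rangle)$ for $i$ in phase 1, and $X_j=\sum_i\Psi_{ij}z_i$. Then $s=X_J$, the index $J$ is uniform, and $(J,\zeta)$ is independent of $(X,\mu)$.

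By (G) and Lemmas 5 and 6, the vector $w=F/\|F\|$ satisfies $\mathbb E\langle w,s\rangle^2\le CnS/d$ for each such label sequence. On $\mathcal E$ we have $\langle w,s\rangle^2\ge\beta d^2/(100R_0)$. Hence, for small $c_0$,
$$\Pr(\mathcal E)\le\beta+\frac{CnSR_0}{\beta d^3}\le2\beta .$$

The two probabilities differ by at least $1-6\beta>\eta$. This contradiction proves Theorem 2. $\square$

## D Merging Guarantees

We prove Theorem 3, first in exact arithmetic. Put $N=\frac1nYY^T-I-\theta P$. The columns are sub-Gaussian and $n\ge d$, so $\mathbb E\|N\|^2\le Cd/n$ [21, Chapter 4].

### D.1 Centred shrinkage

Write $\|D\|_{(k)}=\sum_{j\le k}\sigma_j(D)$ and $D_i=Y^i(Y^i)^T-bI$. The local step makes error $\sigma_{k+1}(D_i)$ in operator norm. It leaves a summary of nuclear norm $\|D_i\|_{(k)}-k\sigma_{k+1}(D_i)$.

A merge that shrinks by $\tau$ makes error $\tau$, and lowers the total nuclear norm of the summaries by at least $k\tau$. The final summary $B$ therefore satisfies
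$$\Big\|B-\sum_iD_i\Big\|\le\frac1k\sum_i\|D_i\|_{(k)} .\tag{8}$$

We bound the right side simultaneously for all orders. For a set $\mathcal I$ of $b$ columns, let $D_{\mathcal I}=\sum_{i\in\mathcal I}(y_iy_i^T-I)$, which has mean $b\theta P$. We have
$$\|D_{\mathcal I}-b\theta P\|_{(k)}=\max_{A_1,A_2}\langle D_{\mathcal I}-b\theta P,\,A_1A_2^T\rangle,$$
where $A_1,A_2$ range over the $d\times k$ matrices of operator norm at most one. At the cost of a factor 2, each may be restricted to a $1/4$-net of size at most $9^{dk}$.

For fixed $\mathcal I,A_1,A_2$, this inner product is a centred quadratic form in the independent sub-Gaussian coordinates of the vectors $x$ and $\xi$. Its matrix has operator norm at most $2$ and Frobenius norm at most $2\sqrt{bk}$. By the Hanson–Wright inequality [21, Chapter 6], it exceeds $C(\sqrt{bku}+u)$ with probability at most $2e^{-u}$.

There are at most $(eM)^b$ sets $\mathcal I$. For $h>0$, take $u=Cdk+b\log(eM)+h$. By a union bound and (8), with probability at least $1-e^{-h}$, every order satisfies
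$$\|B/n-\theta P\|\le\|N\|+\frac{\theta r}k+C\Big(\sqrt{\frac u{bk}}+\frac u{bk}\Big).$$

The Davis–Kahan theorem gives $\|\hat P-P\|\le\min\{1,\,2\|B/n-\theta P\|/\theta\}$. Square, integrate over $h$, and use $r^2\le k$ and $b\le n$. This gives $R^*\le C(d/b+\log(eM)/k)$.

### D.2 The additive sketch

The matrix used by Algorithm 2 is $Z=\theta UU^T\Omega+N\Omega$, which does not depend on the order. Since $\sigma_{r+1}(Z)\le\|N\Omega\|$, we have $\theta\|(I-\hat P)UU^T\Omega\|\le2\|N\Omega\|$. Hence
$$\|\hat P-P\|=\|(I-\hat P)U\|\le\frac2\theta\,\|N\|\,\|\Omega\|\,\|(U^T\Omega)^\dagger\| .$$

The matrix $U^T\Omega$ is an $r\times k$ standard Gaussian matrix, and $k\ge r^2+4\ge2r+3$. By [16, Proposition 10.4],
$$\Pr\Big(\|(U^T\Omega)^\dagger\|\ge\frac{e\sqrt k}{k-r+1}\,x\Big)\le x^{-(k-r+1)}\qquad(x\ge1).$$
Thus $\mathbb E\|(U^T\Omega)^\dagger\|^4\le C/k^2$. Also $\mathbb E\|\Omega\|^4\le Cd^2$, and $N$ is independent of $\Omega$. Cauchy–Schwarz gives $R^*\le Cd^2/(nk)$.

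### D.3 Finite precision

Except with probability at most $n^{-10}$, all entries of $Y$ and $\Omega$ are at most $n$ in absolute value. The loss is at most one, so the exceptional event is negligible.

In Algorithm 1, transmit $k$ eigenpairs with $O(\log n)$ bits per number, so that each summary changes by at most $n^{-10}$ in nuclear norm. This adds at most $Cn^{-9}$ to (8).

In Algorithm 2, clip each entry of $yy^T\Omega$ to $[-n^4,n^4]$ and round it to a multiple of $n^{-10}$ before adding it. The sums are then exact, so time independence is preserved. Outside the exceptional event, $Z$ changes by at most $n^{-9}$ in norm.

Both risk bounds are unchanged up to constants, and each message has $O(dk\log n)$ bits. $\square$
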